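# Abstraction Sampling Below the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the number of abstract states that Abstraction Sampling needs in the worst case, and show that on suitably chosen search trees it is far below the square root of the search space. As a result, the independent sets of an $n$-vertex graph and the models of an $n$-variable 2-CNF formula can be counted to relative error $\varepsilon$ in randomized time $O(1.051^n\varepsilon^{-2})$ and polynomial space. The previous bases were $1.1869$ and $1.2373$.

For binary models given by an evaluation oracle, in which switching a variable on multiplies the weight by at most a constant $\lambda$, we determine the optimal query exponent for every $\lambda$. The base is about $1.0873$ at $\lambda=1$, which covers all down-closed families. For arbitrary models with fixed domain size $q$, we show that $q^{n/4}\mathrm{poly}(n)\varepsilon^{-2}$ conditional maximization queries suffice. This exponent is optimal when $q$ is a perfect square.

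## 1 INTRODUCTION

Suppose that we must count the solutions of a problem having $N$ configurations, and that we can tell which partial assignments lead to a solution. Search is efficient when solutions are few, and sampling is efficient when they are many. Running both costs about $\sqrt N$. For an unstructured tree this is the best possible [Stockmeyer, 1985]. The same enumerate-or-sample principle underlies the approximate counters of [Thurley, 2012] and [Clinch et al., 2026].

Abstraction Sampling (AS) [Broka et al., 2018], which builds on [Knuth, 1975, Chen, 1992], interleaves search and sampling. It grows a subtree, called a *probe*, one level at a time, keeping a weighted representative of each abstract state. Broka et al. found that randomly hashed abstractions work well, and asked how abstractions should be designed and how fine they should be. Later work improved the scheme's scalability and its abstractions [Kask et al., 2020, Pezeshki et al., 2024]. To our knowledge, no worst-case bound showed that this interleaving beats the square root.

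We show that it does, and that random abstractions are enough, provided the tree is chosen well. A probe fails when, at some level, the ancestors of the solutions are rare among all the nodes. In the trees we use, many solutions force many ancestors, while few solutions leave room for few competing nodes.

**Our Contributions.** We prove an accuracy guarantee for probes with random abstractions, and combine it with inequalities from extremal combinatorics. Table 1 lists the consequences. The third row is the case $\lambda=1$ of a tight result for weighted models. The lower bounds count oracle queries and hold for all randomized algorithms.

| Problem | Earlier bound | This paper | Lower bound |
|---|---|---|---|
| Independent sets of a graph | $1.1869^n$ | $1.051^n$ | |
| Models of a 2-CNF formula | $1.2373^n$ | $1.051^n$ | |
| Down-closed family, membership oracle | $2^{n/2}$ | $1.088^n$ | $1.087^n$ |
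| Any model, maximization oracle | $q^{n/2}$ | $q^{n/4}$ | $q^{n/4}$ for square $q$ |

*Table 1: Cost at constant relative error, up to polynomial factors. The first two earlier bounds are from [Clinch et al., 2026]. The last two are those of enumerate-or-sample on 0/1-valued models.*

The bound of Clinch et al. for independent sets improved on the $1.2041^n$ of [Goldberg et al., 2021]. Our results concern general graphs, since bipartite graphs admit a subexponential algorithm [Liu and Yin, 2026]. Polynomially many maximization queries suffice if parity constraints may be added [Ermon et al., 2013], but such constraints can destroy tractability. Our queries only fix variables.

Our analysis of probes is related to that of "go with the winners" [Aldous and Vazirani, 1994], which also measures the imbalance of a tree. Like [Chatterjee and Diaconis, 2018], it sets aside an atypical part of the target. The main new step is to bound the remaining imbalance for every instance.

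## 2 BACKGROUND

A graphical model defines a function $f=\prod_\alpha\psi_\alpha\ge0$ on $\{0,\dots,q-1\}^n$, with partition function $Z=\sum_x f(x)$. We place no restriction on the scopes of the factors. An algorithm **estimates** $Z$ if, given $0<\varepsilon\le1/2$, it returns a value within $(1\pm\varepsilon)Z$ with probability at least $3/4$.

Oracle calls and arithmetic on weights have unit cost. For graphs and formulas, our bounds also hold for bit operations. Polynomial space means polynomial in $n$ and $\log(1/\varepsilon)$. We write $\log$ for $\log_2$, and $H$ for entropy and for the binary entropy function. Binary configurations are identified with subsets of $[n]$.

DEFINITION **1 ($\lambda$-bounded model)** *For $\lambda>0$, a binary model is $\lambda$-bounded if $f(X\cup\{i\})\le\lambda f(X)$ for all $X$ and all $i\notin X$.*

The indicator of a down-closed family is 1-bounded. Examples are the independent sets of a hypergraph and, after complementing, the dominating sets of a graph or the models of a monotone CNF formula of any width. A hard-core model with fugacities at most $\lambda$ is $\lambda$-bounded.

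DEFINITION **2 (maximization oracle)** *Given an assignment to any subset of the variables, a maximization oracle returns the largest value of $f$ over its completions.*

**Shadows.** We use an entropy form of the Kruskal–Katona theorem. Its short proof is recalled in the supplementary materials.

THEOREM **1 ([Chao and Yu, 2024])** *Let $\mathcal A$ be a family of $m$-sets with $|\mathcal A|=\binom xm$, where $x\ge m\ge1$ is real. Let $1\le t\le m$, and let $U$ be a uniform $t$-subset of a uniform member of $\mathcal A$. Then $H(U)\ge\log\binom xt$.*

## 3 PROBES WITH RANDOM ABSTRACTIONS

**A Motivating Example.** Let a family consist of all sets of size at most $n/8$, together with all subsets of a hidden set $Y$ of size $0.55n$. There are about $2^{0.544n}$ small sets, so the subsets of $Y$ dominate the count. Uniform sampling needs about $2^{0.45n}$ trials to see one.

Now grow sets by adding one element at a time, in any order. At size $n/8$, a fraction of about $2^{-0.12n}$ of the sets lies inside $Y$. A probe with somewhat more than $2^{0.12n}$ states carries some of them to this level, after which they have no competitors. Theorem 3 says that no down-closed family is much harder than this one.

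### 3.1 THE ALGORITHM

All our trees have depth at most $n$. Their nodes have names of $\mathrm{poly}(n)$ bits, and the children of a node can be listed in polynomial time. Let $N_t$ be the number of nodes at level $t$. To *hash* nodes means to apply a fresh random affine map over $GF(2)$ to their names. The hash values are then uniform and pairwise independent.

**Algorithm 1: one probe of width $M$** ($M$ a power of two)

Set $w(\mathrm{root})=1$ and $\hat N_0=1$. For $t=1,\dots,n$:

1. The *candidates* are the children of the level-$(t-1)$ nodes of positive weight. Each candidate $v$ inherits $\tilde w(v)=w(\mathrm{parent}(v))$.
2. Apply one of the following rules, the same one at every level.
   - **Merge.** Hash the candidates into $M$ abstract states. In each nonempty state, pick one candidate with probability proportional to $\tilde w$. Its weight $w$ is the total inherited weight of the state.
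   - **Thin.** If there are $C$ candidates, let $d\ge1$ be the least power of two with $d\ge C/M$. Hash the candidates into $d$ states and keep those in state $0$, with $w(v)=d\,\tilde w(v)$.
3. Give all other level-$t$ nodes weight $0$, and let $\hat N_t$ be the total weight of level $t$.

Merge is the OR-tree algorithm of Broka et al. with unit costs, a constant heuristic and a hashed abstraction. Thin is a variant that saves memory. Its probe is determined by the $n$ hash maps, so any level can be regenerated and counted by depth-first search. Both rules keep at most $M$ nodes per level in expectation, and take expected time $M\,\mathrm{poly}(n)$. Thin uses polynomial space and polynomially many random bits.

## 4 PROPERTIES

DEFINITION **3 (bottleneck)** *Let $G$ be a nonempty set of nodes at level $m$, and let $G(v)$ be the number of its members in the subtree of $v$. The bottleneck of $G$ is*
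$$\max_{0\le t\le m}\ \max_{v\text{ at level }t}\ \frac{N_t\,G(v)}{|G|}.$$

The set $G$ appears only in the analysis. The algorithm does not need to know it.

THEOREM **2 (accuracy of a probe)** *Under either rule, $E\hat N_m=N_m$. If a set $G$ at level $m$ has bottleneck at most $B$, and $M\ge512n^2B$, then $\hat N_m\ge|G|/2$ with probability at least $3/4$.*

Rough estimates of conditioned partition functions can be converted into accurate ones, as discovered by [Sinclair and Jerrum, 1989]. We use this principle in the following form.

LEMMA **1 (from bottlenecks to estimates)** *Fix $q$ and a class of models closed under fixing variables. Let $Q\le\mathrm{poly}(n)$ and $B$ be known. Suppose that for every model of the class with between $1$ and $n$ variables we can, in polynomial time, either detect that $Z=0$ or list at most $Q$ triples $(\mathcal T,m,\alpha)$, each consisting of a tree, a level and a positive coefficient, such that:*

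*(i) $\alpha N_m\le Z$ for every triple;*

*(ii) for some triple, level $m$ contains a set $G$ of bottleneck at most $B$ with $\alpha|G|\ge Z/(8Q)$.*

*Then $Z$ can be estimated in time $B\,\mathrm{poly}(n)\,\varepsilon^{-2}$ and polynomial space.*

The proofs of Theorem 2 and of all lemmas are in the supplementary materials.

## 5 ON BOTTLENECKS AND TREE SELECTION

### 5.1 BOUNDED MODELS

Let $\mathcal F$ be a nonempty down-closed family on $[n]$, with $k_t$ members of size $t$. Its **ordered tree** has, at level $t$, all sequences of $t$ distinct elements that form a member of $\mathcal F$. The parent of a sequence is obtained by deleting its last element. Thus $N_t=t!\,k_t$. Representing each set in all its orders spreads the ancestors of a large level widely.

LEMMA **2 (spread of ancestors)** *Let $m\ge1$ and $k_m>0$, and let $y\ge m$ be the least integer with $\binom ym\ge k_m$. Level $m$ of the ordered tree contains a set $G$ with $|G|\ge N_m/2$ whose bottleneck is at most*
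$$\Lambda_n\max_{0\le t\le m}\ k_t\Big/\binom yt,\qquad\text{where }\Lambda_n=16n(n+1)(2n^2)^{\sqrt{2n\ln(4n)}}=2^{o(n)}.$$

Two constants govern the ratio $k_t/\binom yt$. With $\theta=\lambda/(1+\lambda)$, define
$$c(\lambda)=\max_{0<a<\theta}\Big\{H(a)-\beta(a)\,H\Big(\frac a{\beta(a)}\Big)\Big\},\qquad \beta(a)=\frac{H(a)+a\log\lambda}{\log(1+\lambda)},$$
$$c_{\rm gr}=\sup_{0<\rho<1}\Big\{(s-\rho)\log\frac{s-\rho}{1-\rho}-s\log s\Big\},\qquad s=\rho\log\Big(1+\frac1\rho\Big).$$

The function $\beta$ is strictly concave, with $\beta(0)=0$ and maximum $\beta(\theta)=1$. Hence $a/\theta\le\beta(a)<1$ on $(0,\theta)$. The expression defining $c(\lambda)$ lies strictly between $0$ and $1$ on this interval and tends to $0$ at both ends. So the maximum is attained, and $0<c(\lambda)<1$.

Numerically, $c(1)\approx0.1207$, attained near $a=0.126$, and $c_{\rm gr}\approx0.0711$, attained near $\rho=0.14$. The corresponding bases are $2^{c(1)}\approx1.0873$ and $2^{c_{\rm gr}}\approx1.0505$.

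LEMMA **3 (level sizes)** *In Lemma 2, suppose that $m$ maximizes $\lambda^mk_m$, and let $0\le t\le m$.*

*(a) We have $k_t/\binom yt\le(n+1)\,2^{c(\lambda)n}$.*

*(b) If $\lambda=1$ and $\mathcal F$ is the family of independent sets of a graph, then $k_t/\binom yt\le(n+1)^4\,2^{c_{\rm gr}n}$.*

THEOREM **3 ($\lambda$-bounded models)** *Fix $\lambda>0$. Given an evaluation oracle for a $\lambda$-bounded model, $Z$ can be estimated in time $2^{c(\lambda)n+o(n)}\varepsilon^{-2}$ and polynomial space.*

**Proof.** Fixing variables preserves $\lambda$-boundedness. If $f(\emptyset)=0$ then $Z=0$, so scale $f$ to have $f(\emptyset)=1$. The function $g(X)=f(X)\lambda^{-|X|}$ is nonincreasing under inclusion and is at most $1$. Let $J=\lceil n\log(1+\lambda)\rceil+1$. For $0\le j\le J$, the family $\mathcal F_j=\{X:g(X)\ge2^{-j}\}$ is down-closed.

List the $Q=(J+1)(n+1)$ triples consisting of the ordered tree of some $\mathcal F_j$, a level $m$, and $\alpha=2^{-j}\lambda^m/m!$. Each satisfies $\alpha N_m=2^{-j}\lambda^mk_m\le Z$.

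The sets outside $\mathcal F_J$ have total weight at most $2^{-J}(1+\lambda)^n\le1/2\le Z/2$. Every other set has $g(X)\le2\cdot2^{-j}$ for the least $j$ with $X\in\mathcal F_j$. Hence the numbers $\alpha N_m$ sum to at least $Z/4$, and the largest is at least $Z/(4Q)$.

For that triple, $m$ maximizes $\lambda^mk_m$ in $\mathcal F_j$. If $m=0$, let $G$ consist of the root. Otherwise, Lemmas 2 and 3(a) give a set $G$ with $\alpha|G|\ge Z/(8Q)$ and bottleneck at most $(n+1)\Lambda_n2^{c(\lambda)n}$. Lemma 1 now applies. □

THEOREM **4 (independent sets and 2-CNF)** *The number of independent sets of an $n$-vertex graph, and the number of models of an $n$-variable 2-CNF formula, can be estimated in time $2^{c_{\rm gr}n+o(n)}\varepsilon^{-2}=O(1.051^n\varepsilon^{-2})$ and polynomial space.*

**Proof.** For graphs, fixing variables leaves either no solution or the independent sets of an induced subgraph. So the previous proof applies, with Lemma 3(b) in place of Lemma 3(a).

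For formulas we use the classical correspondence between ideals and antichains in a poset with conflicts (cf. [Barthélemy and Constantin, 1993]). Find a model in polynomial time, returning $0$ if there is none. Negate variables so that this model is all-zero. Every clause is now an implication $x_i\to x_j$ or an exclusion $\neg x_i\vee\neg x_j$, possibly with $i=j$. Let $D(i)$ be the set of variables reachable from $i$ by implications, including $i$.

Form a graph whose vertices are the distinct sets $D(i)$ that are models. Join two of them if one contains the other or if their union is not a model. This graph has at most $n$ vertices.

The union of an independent set $\mathcal I$ is a model, because it is closed under implications and an exclusion involves at most two variables. Any $D(i)$ inside this union lies inside a member of $\mathcal I$ containing $i$. So $\mathcal I$ is recovered as the family of maximal sets $D(i)$ inside its union. Conversely, the maximal sets $D(i)$ inside any model form an independent set whose union is that model. The two counts are therefore equal. □

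### 5.2 ARBITRARY MODELS

Without monotonicity we return to ordinary OR trees. No single prescribed variable ordering beats the square root (Theorem 6(c)), but its $n$ cyclic rotations do.

LEMMA **4 (a good rotation)** *For every nonempty $S\subseteq\{0,\dots,q-1\}^n$ there are a rotation of the ordering $1,\dots,n$ and a set $G\subseteq S$, with $|G|\ge|S|/(2n)$, such that the following holds. For every $x\in G$ and every $t$, at most $2n^2|S|^{1-t/n}$ members of $S$ agree with $x$ on the first $t$ variables of the rotation.*

THEOREM **5 (fourth root)** *Fix $q\ge2$. Given a maximization oracle for any model, $Z$ can be estimated in time $q^{n/4}\,\mathrm{poly}(n)\,\varepsilon^{-2}$ and polynomial space.*

**Proof.** One query finds $\max f$. If it is nonzero, scale it to $1$. Let $J=\lceil n\log q\rceil+1$, and let $S_j=\{x:f(x)\ge2^{-j}\}$ for $0\le j\le J$. For each $j$ and each rotation, take the tree of prefixes of members of $S_j$ along that rotation, with $m=n$ and $\alpha=2^{-j}$. The children of a node are found with $q$ queries.

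There are $Q=n(J+1)$ triples, and each has $\alpha N_n=2^{-j}|S_j|\le Z$. Configurations outside $S_J$ have total weight at most $1/2\le Z/2$. As in Theorem 3, some $j$ therefore has $2^{-j}|S_j|\ge Z/(4(J+1))$.

Apply Lemma 4 to this $S_j$, obtaining $\alpha|G|\ge Z/(8Q)$. Write $|S_j|=q^{un}$ and $t=\tau n$. Since $N_t\le\min(q^t,|S_j|)$, every node $v$ at level $t$ satisfies
$$\frac{N_t\,G(v)}{|G|}\le4n^3\,q^{(\min(u,\tau)-u\tau)n}\le4n^3\,q^{n/4}.$$
Lemma 1 completes the proof. □

When conditional maximization takes polynomial time, as it does for Horn formulas, this bounds the actual running time.

## 6 LOWER BOUNDS

THEOREM **6 (optimality)** *Fix $\lambda>0$ and $q\ge2$. Every randomized algorithm that estimates $Z$ with $\varepsilon=1/2$ needs, in expectation on some input:*

*(a) $2^{c(\lambda)n}/\mathrm{poly}(n)$ evaluation queries for $\lambda$-bounded models, and when $\lambda=1$ this holds already for indicators of down-closed families;*

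*(b) $\Omega(q^{n/4}/\sqrt n)$ maximization queries for arbitrary models, if $q$ is a perfect square;*

*(c) $\Omega(q^{n/2})$ maximization queries for arbitrary models, if only prefixes of the ordering $1,\dots,n$ may be queried.*

Parts (a) and (b) match the exponents of Theorems 3 and 5. Part (c) is the hidden-subtree argument of [Stockmeyer, 1985], included for comparison. These bounds do not apply to algorithms that inspect a compact description of the factors.

## 7 CONCLUSION

Probes with random abstractions attain the optimal query exponent for $\lambda$-bounded models, and for arbitrary models with a maximization oracle and square domain size. In these settings, no other choice of abstraction can improve the worst-case exponent. The gain over enumerate-or-sample comes from letting the probe reach each solution along several orders.

The results are asymptotic, and the factor $\Lambda_n$ is large for moderate $n$. We do not claim that $c_{\rm gr}$ is optimal. The exact exponent of Theorem 5 for non-square $q$, including $q=2$, remains open. So does the question of what AND/OR decomposition adds to these bounds.

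## References

[Ahlswede et al., 1976] R. Ahlswede, P. Gács and J. Körner. Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrsch. Verw. Gebiete*, 34, 1976.

[Aldous and Vazirani, 1994] D. Aldous and U. Vazirani. "Go with the winners" algorithms. In *FOCS*, 1994.

[Barthélemy and Constantin, 1993] J.-P. Barthélemy and J. Constantin. Median graphs, parallelism and posets. *Discrete Math.*, 111, 1993.

[Broka et al., 2018] F. Broka, R. Dechter, A. Ihler and K. Kask. Abstraction sampling in graphical models. In *UAI*, 2018.

[Chao and Yu, 2024] T.-W. Chao and H.-H. H. Yu. Kruskal–Katona-type problems via the entropy method. *J. Combin. Theory B*, 169, 2024.

[Chatterjee and Diaconis, 2018] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 28, 2018.

[Chen, 1992] P.-C. Chen. Heuristic sampling: A method for predicting the performance of tree searching programs. *SIAM J. Comput.*, 21, 1992.

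[Chung et al., 1986] F. Chung, R. Graham, P. Frankl and J. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory A*, 43, 1986.

[Clinch et al., 2026] K. Clinch, S. Gaspers, S. Mackenzie and Q. Wang. Faster exponential-time approximate counting via bounded self-reductions. arXiv:2607.06393, 2026.

[Dvoretzky and Motzkin, 1947] A. Dvoretzky and T. Motzkin. A problem of arrangements. *Duke Math. J.*, 14, 1947.

[Ermon et al., 2013] S. Ermon, C. Gomes, A. Sabharwal and B. Selman. Taming the curse of dimensionality: Discrete integration by hashing and optimization. In *ICML*, 2013.

[Goldberg et al., 2021] L. A. Goldberg, J. Lapinskas and D. Richerby. Faster exponential-time algorithms for approximately counting independent sets. *Theoret. Comput. Sci.*, 892, 2021.

[Kask et al., 2020] K. Kask, B. Pezeshki, F. Broka, A. Ihler and R. Dechter. Scaling up AND/OR abstraction sampling. In *IJCAI*, 2020.

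[Knuth, 1975] D. E. Knuth. Estimating the efficiency of backtrack programs. *Math. Comp.*, 29, 1975.

[Liu and Yin, 2026] J. Liu and Y. Yin. Approximating #BIS in $\exp(\widetilde O(n^{1/3}))$ time. arXiv:2611.06657, 2026.

[Moon and Moser, 1962] J. W. Moon and L. Moser. On a problem of Turán. *Publ. Math. Inst. Hungar. Acad. Sci.*, 7, 1962.

[Pezeshki et al., 2024] B. Pezeshki, K. Kask, A. Ihler and R. Dechter. Value-based abstraction functions for abstraction sampling. In *UAI*, 2024.

[Sinclair and Jerrum, 1989] A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. and Comput.*, 82, 1989.

[Stockmeyer, 1985] L. Stockmeyer. On approximation algorithms for #P. *SIAM J. Comput.*, 14, 1985.

[Thurley, 2012] M. Thurley. An approximation algorithm for #k-SAT. In *STACS*, 2012.

## SUPPLEMENTARY MATERIALS - ANALYSIS OF PROBES

**Proof of Theorem 2.** Set $\tilde w(v)=0$ for non-candidates, and let $W_t=\sum_v\tilde w(v)$, where sums range over level $t$. Condition on the earlier levels. We claim that $Ew(v)=\tilde w(v)$, and that for any numbers $z_v\ge0$,
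$$\mathrm{Var}\Big(\sum_v w(v)z_v\Big)\le\frac{2W_t}M\sum_v\tilde w(v)z_v^2.\tag{1}$$

For Merge, also condition on the hash. A state of total weight $W$ contributes mean $\sum\tilde w(v)z_v$ and variance
$$W\sum\tilde w(v)z_v^2-\Big(\sum\tilde w(v)z_v\Big)^2\le\sum\tilde w(v)z_v^2\,\big(W-\tilde w(v)\big),$$
with sums over that state. The states are sampled independently, and the total mean does not depend on the hash. The other members of $v$'s state have expected total weight at most $W_t/M$. This gives (1).

For Thin, all $C$ candidates have the same weight $\tilde w$, and each survives with probability $1/d$. By pairwise independence, the variance is $(d-1)\tilde w^2\sum z_v^2$, summed over the candidates. Since $d-1\le2C/M$ and $C\tilde w=W_t$, (1) holds again.

By induction, the unconditional means are $Ew(v)=E\tilde w(v)=1$. Thus $E\hat N_t=EW_t=N_t$.

The sums $Y_t=\sum_vw(v)G(v)$ form a martingale with $Y_0=|G|$ and $Y_m\le\hat N_m$. The event $A_t=\{W_t\le8nN_t\}$ is determined by the levels before $t$. By Markov's inequality, all these events hold with probability at least $7/8$.

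Put $\Delta=\sum_{t=1}^m\mathbf 1_{A_t}(Y_t-Y_{t-1})$. Its terms are orthogonal, so (1) and $\sum_vG(v)=|G|$ give
$$E\Delta^2\le\sum_{t=1}^m\frac{16nN_t}M\sum_vG(v)^2\le\frac{16n^2B}M|G|^2\le\frac{|G|^2}{32}.$$
Hence $|\Delta|\le|G|/2$ with probability at least $7/8$. When all the $A_t$ hold, $Y_m=|G|+\Delta$. □

**Proof of Lemma 1.** *A rough estimate.* Run a Thin probe for each triple, with $M$ the least power of two that is at least $512n^2B$. Let $h$ be $16Q\max\alpha\hat N_m$, rounded up to a power of two when it is nonzero.

By (ii) and Theorem 2, $h\ge Z$ with probability at least $3/4$. By (i) and Markov's inequality, $h\le\kappa Z$ with probability at least $19/20$, where $\kappa=640Q^2$. Stop the procedure and return $0$ if it exceeds 20 times the bound on its expected time. It then takes time $B\,\mathrm{poly}(n)$, and $Z\le h\le\kappa Z$ with probability at least $13/20$. Models with $Z=0$ or with no variables are handled directly.

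*A heuristic.* Consider the OR tree along the ordering $1,\dots,n$. Let $Z(u)$ be the total weight of the completions of a node $u$. Store $O(n)$ independent random seeds, and let $h(u)$ be the median of the rough estimates of $Z(u)$ obtained from them. It is recomputed whenever needed. By Chernoff's bound and a union bound over at most $2q^n$ nodes, with probability at least $11/12$,
$$Z(u)\le h(u)\le\kappa Z(u)\quad\text{for all }u.$$
Assume this holds. Replace $h(u)$ by its minimum along the path from the root to $u$, which preserves both inequalities. If $h(\mathrm{root})=0$, return $0$.

*An accurate estimate.* Let $R$ be the least power of two with $R\ge12n\kappa/\varepsilon^2$, and put
$$p(u)=\min\{1,\ R\,h(u)/h(\mathrm{root})\}.$$
Nodes with $p(u)=0$ have $Z(u)=0$ and are ignored. Search depth-first with Russian roulette: enter each child $v$ of a visited node $u$ independently, with probability $p(v)/p(u)$. Return $\hat Z=\sum f(x)/p(x)$, summed over the visited leaves.

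Each node $u$ is visited with probability $p(u)$, so $\hat Z$ is unbiased. If two leaves have deepest common ancestor $u$, their visit indicators, each divided by its mean, have covariance $1/p(u)-1$. Telescoping this along the path to $u$ gives
$$\mathrm{Var}\,\hat Z=\sum_{v\ne\mathrm{root}}Z(v)^2\Big(\frac1{p(v)}-\frac1{p(\mathrm{parent}(v))}\Big).$$
Terms with $p(v)=1$ vanish. Every other term is at most $Z(v)^2/p(v)\le Z(v)\kappa Z/R$. So the variance is at most $n\kappa Z^2/R\le\varepsilon^2Z^2/12$, and the relative error exceeds $\varepsilon$ with probability at most $1/12$.

The expected number of visited nodes is $\sum_up(u)\le(n+1)R\kappa$. Abort after 12 times this bound. The total failure probability is at most $3/12$. All probabilities used are powers of two, so for graphs and formulas every number has $\mathrm{poly}(n,\log(1/\varepsilon))$ bits. □

## SUPPLEMENTARY MATERIALS - BOTTLENECK BOUNDS

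**Proof of Theorem 1** (following Chao and Yu). Let $(Y_1,\dots,Y_m)$ be a uniform ordering of a uniform member of $\mathcal A$, and let $s_i=2^{H(Y_i\mid Y_{<i})}$. For $i<m$, let $V$ equal $Y_i$ with probability $p$ and $Y_{i+1}$ otherwise, using an independent coin. By exchangeability, and since $Y_i\ne Y_{i+1}$,
$$\log s_i=H(V\mid Y_{<i})\ge H(V\mid Y_{\le i})=H(p)+(1-p)\log s_{i+1}.$$
Taking $p=1/(1+s_{i+1})$ gives $s_i\ge s_{i+1}+1$.

We also have $\prod_{i\le m}s_i=m!\,|\mathcal A|=\prod_{i\le m}(x-i+1)$. If $s_t\ge x-t+1$, then $s_i\ge x-i+1$ for all $i\le t$. Otherwise $s_i<x-i+1$ for all $i>t$. In both cases $\prod_{i\le t}s_i\ge t!\binom xt$. Finally, $H(U)=H(Y_{\le t})-\log t!$. □

**Proof of Lemma 2.** Theorem 1 controls only an average. We turn it into a statement about most paths by smoothing, in the spirit of the blowing-up lemma [Ahlswede et al., 1976].

Let $\mathcal A$ be the family of $m$-sets in $\mathcal F$, and write $|\mathcal A|=\binom xm$ with $m\le x\le n$. Then $y=\lceil x\rceil$. Fix $1\le t\le m$. Let $X$ be uniform in $\mathcal A$, let $U$ be a uniform $t$-subset of $X$, and let $P$ be the law of $U$. Put $\eta=1/(4n)$ and $\ell=\log(2n^2)$. For each $t$-set $V$ define
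$$L(V)=\min_{|V'|=t}\Big\{\log\frac1{P(V')}+\ell\,|V\setminus V'|\Big\}.$$
Then $L\le\log(1/P)$, and exchanging one element changes $L$ by at most $\ell$. At most $n^{2i}$ sets lie at exchange distance $i$ from a given set, so
$$\sum_V2^{-L(V)}\le\sum_{V'}P(V')\sum_{i\ge0}n^{2i}(2n^2)^{-i}=2.$$
By Gibbs' inequality, every random $t$-set $V$ therefore satisfies
$$H(V)\le E\,L(V)+1.\tag{2}$$

Let $\bar L(X)=E[L(U)\mid X]$, and let $\mathcal A'$ consist of the members $X$ with $\bar L(X)<\log\big(\eta\binom xt\big)-1$. We claim that $|\mathcal A'|<\eta|\mathcal A|$. Otherwise, write $|\mathcal A'|=\binom{x'}m$ with $m\le x'\le x$. Then
$$\binom{x'}t\Big/\binom xt\ \ge\ \binom{x'}m\Big/\binom xm\ \ge\ \eta.$$
By Theorem 1, a uniform $t$-subset of a uniform member of $\mathcal A'$ has entropy at least $\log\big(\eta\binom xt\big)$. By (2), its entropy is strictly smaller. This contradiction proves the claim.

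Now fix $X$ and reveal the elements of $U$ one at a time, in random order. Two possible values of the next element give conditional laws related by a transposition, which changes $U$ by at most one exchange. So the Doob martingale of $L(U)$ has increments bounded by $\ell$. By Azuma's inequality, $L(U)\ge\bar L(X)-\ell\sqrt{2n\ln(1/\eta)}$ except with probability $\eta$.

Combining this with the claim, with probability at least $1-2\eta$,
$$P(U)\le\frac{8n\,(2n^2)^{\sqrt{2n\ln(4n)}}}{\binom xt}\le\frac{\Lambda_n}{2\binom yt}.\tag{3}$$
The last step uses $\binom yt/\binom xt\le(x+1)/(x-t+1)\le n+1$.

Let $G$ be the set of level-$m$ nodes whose prefix sets satisfy (3) for every $t=1,\dots,m$. A union bound gives $|G|\ge N_m/2$. A level-$t$ node $v$ with underlying set $V$ has $N_mP(V)/t!$ descendants at level $m$. If $G(v)>0$, then $V$ satisfies (3), so
$$\frac{N_t\,G(v)}{|G|}\le2k_tP(V)\le\Lambda_n\,k_t\Big/\binom yt.$$
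At $t=0$ the left side is $1$. □

**Proof of Lemma 3(a).** By the choice of $m$,
$$\lambda^tk_t\le\lambda^m\binom ym\le(1+\lambda)^y.$$
The sequence $\lambda^i\binom yi$ is nonincreasing for $i\ge\theta y$. So if $t\ge\theta y$, then $k_t\le\binom yt$. The case $t=0$ is trivial.

Otherwise, put $a=t/n$ and $b=y/n\le1$, so that $0<a<\theta b$. Using $k_t\le2^{nH(a)}$ and $\binom yt\ge2^{yH(t/y)}/(n+1)$, we get $k_t/\binom yt\le(n+1)2^{n\Phi(b)}$, where
$$\Phi(b)=\min\{H(a),\ b\log(1+\lambda)-a\log\lambda\}-bH(a/b).$$
For $b\ge a/\theta$, the derivative of $bH(a/b)$ is $-\log(1-a/b)$, which lies between $0$ and $\log(1+\lambda)$. The two terms of the minimum agree at $b=\beta(a)$. Hence $\Phi$ is nondecreasing up to $\beta(a)$ and nonincreasing afterwards. Thus $\Phi(b)\le\Phi(\beta(a))\le c(\lambda)$. □

**Proof of Lemma 3(b).** As in (a), $k_i\le2^y$ for every $i$, and we may assume $0<t<y/2$.

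*Step 1: the inequality of [Moon and Moser, 1962].* Let $e(I)$ be the number of vertices that can be added to an independent set $I$. When $k_i>0$, its average over the independent $i$-sets is $e_i=(i+1)k_{i+1}/k_i$.

Let $|I|=i\ge2$. A vertex that cannot be added to $I$, including a member of $I$, can be added to $I\setminus\{u\}$ for at most one $u\in I$. Therefore
$$\sum_{u\in I}e(I\setminus\{u\})\le n+(i-1)\,e(I).$$
For uniform $I$ and $u$, each independent $(i-1)$-set occurs as $I\setminus\{u\}$ with probability proportional to its value of $e$. So $E\,e(I\setminus\{u\})\ge e_{i-1}$ by Cauchy–Schwarz. This gives $i\,e_{i-1}\le n+(i-1)e_i$, which says that
$$(n-e_i)/i\ \text{ is nonincreasing in } i\ge1.\tag{4}$$

*Step 2: comparison with disjoint cliques.* Let $r$ be the least positive integer with $(1+n/r)^r\ge2^y$. Then $r\le n$. Put $\sigma=r\log(1+n/r)$. Minimality of $r$ gives $y\le\sigma\le y+\log(n+1)$.

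Let $\tau_i=\binom ri(n/r)^i$. When $r$ divides $n$, this counts the independent $i$-sets in $r$ equal disjoint cliques. Let $l\le r$ maximize $\tau_l$. Since $\sum_i\tau_i=2^\sigma\ge2^y$, we have $k_i\le(n+1)\tau_l$ for all $i$. With $t'=\min(t,l)$, we claim that
$$k_t\le(n+1)\,\tau_{t'}.\tag{5}$$
This is clear if $t\ge l$ or $k_t\le\tau_t$. In the remaining case,
$$1<\frac{k_t}{\tau_t}=\prod_{i=0}^{t-1}\frac{e_i}{n-in/r}.$$
Since $e_0=n$, some $1\le i<t$ has $(n-e_i)/i<n/r$. By (4) and induction, every index $j$ with $i\le j<l$ has $e_j>n-jn/r>0$, and in particular $k_{j+1}>0$. Hence $k_t/\tau_t\le k_l/\tau_l\le n+1$, which proves (5).

*Step 3: the ratio.* Since $t'\le t<y/2$, we have $\binom yt\ge\binom y{t'}$ and
$$\prod_{i=0}^{t'-1}\frac{\sigma-i}{y-i}\le\Big(1+\frac{2(\sigma-y)}y\Big)^{y/2}\le\exp(\sigma-y)\le(n+1)^2.$$
So (5) gives
$$k_t\Big/\binom yt\le(n+1)^3\prod_{i=0}^{t'-1}\frac{n-in/r}{\sigma-i}.$$
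If $r=n$, the product is $1$. Otherwise put $\rho=r/n$ and $s=\sigma/n=\rho\log(1+1/\rho)$, so that $\rho<s\le1$. The logarithm of the $i$th factor is $\psi(i/n)$, where
$$\psi(z)=\log\frac{1-z/\rho}{s-z}.$$
This function decreases on $[0,\rho)$, satisfies $0\le\psi(0)\le\log n$, and vanishes at $z_0=\rho(1-s)/(1-\rho)$. The logarithm of the product is therefore at most
$$\log n+n\int_0^{z_0}\psi(z)\,dz=\log n+n\Big[(s-\rho)\log\frac{s-\rho}{1-\rho}-s\log s\Big]\le\log n+c_{\rm gr}\,n.\qquad\square$$

**Proof of Lemma 4.** We combine a pointwise version of Shearer's argument [Chung et al., 1986] with the cycle lemma [Dvoretzky and Motzkin, 1947].

Let $\mu$ be uniform on $S$, and let $p_i(x)=\mu(x_i\mid x_{<i})$. After prefixes of probability zero, take this conditional distribution to be uniform. For $I\subseteq[n]$ and $x\in S$, put $R_I(x)=\mu(x_I)/\prod_{i\in I}p_i(x)$. Then
$$E_\mu R_I=\sum_{x\in S}\mu(x_I)\prod_{i\notin I}p_i(x)\le1.$$
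To see the inequality, extend the sum to all configurations, fix $x_I$, and sum out the other variables from last to first.

There are at most $n^2$ nonempty cyclic intervals. By Markov's inequality and a union bound, at least half of the $x\in S$ satisfy $R_I(x)\le2n^2$ for all of them.

For such an $x$, the numbers $\log(1/p_i(x))-\frac1n\log|S|$ sum to zero. Start the rotation just after a position where their partial sum is smallest. All partial sums along that rotation are then nonnegative. So its first $t$ variables form an interval $I$ with
$$\mu(x_I)\le2n^2\prod_{i\in I}p_i(x)\le2n^2|S|^{-t/n}.$$
Some rotation is chosen by at least $|S|/(2n)$ of these $x$, and they form $G$. □

## SUPPLEMENTARY MATERIALS - PROOF OF THE LOWER BOUNDS

**Proof of Theorem 6.** In each part we construct a fixed model $f_0$ and a random model $f_1$ with $Z(f_1)\ge4Z(f_0)>0$. Any fixed query will distinguish them with probability at most $p$.

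Run the algorithm on both models with the same coins. Its outputs must differ with probability at least $1/2$. They can differ only if a query made on $f_0$ distinguishes the models, and those queries are independent of $f_1$. So the expected number of queries on $f_0$ is at least $1/(2p)$. Throughout, $n$ is large.

*(a)* Let $a$ attain $c(\lambda)$, and write $\beta=\beta(a)<1$. Set $f_0(X)=\lambda^{|X|}$ if $|X|\le an$, and $0$ otherwise. With $z=a/(1-a)\le\lambda$,
$$Z(f_0)\le(\lambda/z)^{an}(1+z)^n=\lambda^{an}2^{nH(a)}=(1+\lambda)^{\beta n}.$$
Let $Y$ be a uniform set of size $y=\lceil\beta n+2/\log(1+\lambda)\rceil$. Set $f_1(X)=\lambda^{|X|}$ if $|X|\le an$ or $X\subseteq Y$, and $0$ otherwise. Both models are $\lambda$-bounded, and $Z(f_1)\ge(1+\lambda)^y\ge4Z(f_0)$.

A distinguishing query is a subset of $Y$ of size at least $t=\lfloor an\rfloor+1$. So we may take
$$p=\binom yt\Big/\binom nt\le\mathrm{poly}(n)\,2^{-c(\lambda)n}.$$

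*(b)* Let $k$ be the largest integer with $4nq^{k+1}\le q^{n/2}$. A collection of $nq^{k+1}$ independent uniform configurations misses a given assignment to $k$ variables with probability at most $e^{-nq}$. There are at most $(q+1)^n<e^{nq}$ such assignments. So some set $S$ of at most $nq^{k+1}$ configurations contains an extension of each of them.

Let $A=A_1\times\dots\times A_n$, where the $A_i$ are independent uniform subsets of the domain, each of size $\sqrt q$. Let $f_0$ and $f_1$ be the indicators of $S$ and $S\cup A$. Then $Z(f_1)\ge q^{n/2}\ge4Z(f_0)$.

A query fixing at most $k$ variables returns $1$ in both models. Any other query distinguishes them only if it is consistent with $A$. By the maximality of $k$, we may take $p=q^{-(k+1)/2}<\sqrt{4nq}\;q^{-n/4}$.

*(c)* Let $k=\lfloor n/2\rfloor-1$, and let $f_0$ be the indicator of the configurations whose last $n-k$ values are $0$. Obtain $f_1$ by adding all completions of one uniformly random prefix of length $k$. Then $Z(f_1)\ge q^{n-k}\ge4q^k=4Z(f_0)$. A distinguishing prefix query must extend the hidden prefix, so we may take $p=q^{-k}$. □
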